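# Finite-time Stability of the Least-Squares Estimator: When Is the Estimate of a Stable System Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a stable linear system must be observed before its Ordinary Least Squares (OLS) estimate is itself stable. Known error bounds guarantee stability only after a time that can be exponential in the dimension $d$. Under Gaussian noise, we show that, up to logarithmic factors, $d/(1-\rho)$ samples suffice for every system of spectral radius $\rho$, however non-normal. We also exhibit systems that need this many. For the system $\rho I_d$ with $\rho$ close to one, we find the answer up to constants: it is $\sqrt{d\log d}/(1-\rho)$, far less than the time needed for the covariates matrix to concentrate.

## 1 Introduction

Consider the linear time-invariant system
$$x_0=0,\qquad x_{s+1}=Ax_s+\eta_{s+1},\tag{1}$$
where $A\in\mathbb R^{d\times d}$ has spectral radius $\rho(A)<1$ and the $\eta_s$ are i.i.d. $N(0,I_d)$. Let $A_t$ be the OLS estimator built from $x_1,\dots,x_{t+1}$. Jedra and Proutiere [1] proved that $\|A_t-A\|\le\varepsilon$ with probability at least $1-\delta$ once
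$$\lambda_{\min}\Big(\sum_{s<t}\Gamma_s(A)\Big)\ge C\max\{\varepsilon^{-2},\|\Gamma\|^2\}\,(d+\log(1/\delta)).\tag{2}$$
Here $\Gamma_s(A)=\sum_{k=0}^sA^k(A^k)^\top$, and $\Gamma$ is the block Toeplitz matrix that maps the noise to the trajectory.

As $t$ grows, $\|\Gamma\|$ increases to $\max_{|z|=1}\|(zI-A)^{-1}\|$. The inverse of this limit is the *stability radius*, the distance from $A$ to the nearest unstable complex matrix. So (2) starts to apply roughly when the error becomes too small to destabilize $A$. Must one wait that long for $A_t$ to be stable? The question matters because an unstable estimate has no stationary law and produces diverging simulations.

The wait can be very long. For a Jordan block with eigenvalue $1/2$, the stability radius is at most $2^{-d}$, and (2) certifies stability only after at least of order $4^d$ samples.

We show that it suffices to wait, up to logarithmic factors, for a time that depends only on the eigenvalues $\lambda_i$ of $A$:
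$$\tau(A)=\max_{|z|=1}\sum_{i=1}^d\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2},\qquad d\le\tau(A)\le\frac{2d}{1-\rho(A)}.$$
For the Jordan block above, $\tau(A)=3d$. We then show that $d/(1-\rho)$ samples are needed in the worst case. Finally, we show that $\rho I_d$, which has almost the same eigenvalues as our worst-case example, needs only $\sqrt{d\log d}/(1-\rho)$ samples.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_1\ge s_2\ge\cdots$ for singular values. Let $X^\top=(x_1,\dots,x_t)$ and $E^\top=(\eta_2,\dots,\eta_{t+1})$. The lower shift on $\mathbb R^n$ is $S_n$, or simply $S$, and $\mathcal F_s=\sigma(\eta_1,\dots,\eta_s)$. Integrals are taken against the uniform probability measure on the unit circle. The constants $c,C>0$ may change from line to line, and are universal unless stated otherwise.

## 2 Related work

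Finite-time bounds on $\|A_t-A\|$ are proved in [1,2,3] and surveyed in [4]. Zhou and Tu [5] recently matched the rates given by the central limit theorem. To our knowledge, the finite-time guarantees for $\rho(A_t)<1$ available in the literature come from comparing such bounds with the stability radius. For the Jordan block above, any error bound of order $t^{-1/2}$ then requires exponentially many samples. The effect of Jordan blocks on the covariates matrix is studied in [6].

Another line of work changes the estimator. The Yule–Walker estimator is always stable [7,8], and stability can be enforced by constraints [9] or by projection [10]. Our results say when such corrections are needed. The limiting distribution of the estimated roots of long autoregressions is found in [11].

We borrow several ideas. The sum defining $\tau(A)$ appears in asymptotic variance formulas for transfer function estimates [12]. Identity (15) below is the classical identity for the characteristic function of a contraction [13]. Identity (10) is the usual reason for the stability of Yule–Walker estimates. Bounding a spectral radius through high powers goes back to [14]. The a priori estimates of Appendix B use the tools of [1].

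## 3 Main results

For $t\ge d$, the matrix $X^\top X$ is almost surely invertible, and $A_t=A+E^\top X(X^\top X)^{-1}$. Define the last time at which the estimate is unstable:
$$T(A)=\sup\{t:\rho(A_t)\ge1\}.$$

**Theorem 1 (Every stable system).** Let $\rho(A)<1$, $\delta\in(0,1)$ and $t\ge3$. Then $\mathbb P(T(A)\ge t)\le\delta$ provided that
$$t\ge C\,\tau(A)\log^3(t)\log(t/\delta).\tag{3}$$

**Theorem 2 (A slow system).** Let $\rho\in(0,1)$ and $Cd\le t\le\min\{cd/(1-\rho),e^{cd}\}$. Let
$$A=(\rho I_{d-1}+\Lambda S_{d-1})\oplus0 .$$
For all sufficiently large $\Lambda$, depending on $(d,t,\rho)$, we have $\mathbb P(\rho(A_t)\le1)\le Ce^{-cd}$.

Hence, when $e^{-cd}\le1-\rho\le c$, the worst case over $\{A:\rho(A)\le\rho\}$ is $d/(1-\rho)$ up to logarithmic factors.

**Theorem 3 (Multiples of the identity).** For every $K\ge1$ there are $c,C,d_0>0$ with the following property. If $d\ge d_0$ and $d^{-K}\le1-\rho\le d^{-1/2}$, then with probability at least $1-1/d$,
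$$c\,\frac{\sqrt{d\log d}}{1-\rho}\le T(\rho I_d)\le C\,\frac{\sqrt{d\log d}}{1-\rho}.$$

The analysis of [1] rests on $XM$ being an approximate isometry, where $M=(\mathbb EX^\top X)^{-1/2}$. At the time scale of Theorem 3 this fails. Testing $X$ against the top left singular vector of $(I-\rho S)^{-1}$ gives $\|XM\|^2\ge c\sqrt{d/\log d}$ with high probability.

Unlike [1], we require Gaussian noise. We do not claim that the logarithms in (3) are optimal, and we do not determine the order of $T(A)$ for every individual $A$.

## 4 Spectral Radius of a Matrix Chaos

Replacing $x_s$ by $\Gamma_\infty(A)^{-1/2}x_s$ preserves the eigenvalues of $A$ and of $A_t$. In Sections 4 and 5 and in Appendix A, we therefore assume that
$$x_{s+1}=Ax_s+B\eta_{s+1},\qquad AA^\top+BB^\top=I.$$
Set $\tau=\tau(A)$, $L=\log t$, $r=1-1/(16\tau)$ and $F(z)=(zI-A)^{-1}B$. The next two lemmas are proved in Appendix A.

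**Lemma 1.** We have $\rho(A)<r$, $\sum_{s\ge0}A^s(A^s)^\top\preceq\tau I$ and $\|A^s\|\le2\cdot2^{-s/(4\tau)}$. For $|\omega|=1$ and $|z|\in\{r,1\}$,
$$\|F(z)\|_F\le2\sqrt\tau,\qquad\|F(\omega)^*F(z)\|\le\min\{2\tau,\,3/|\omega-z|\}.$$

For a $d\times d$ matrix $N$, define
$$[N]=\sup_{|z|\in\{r,1\}}\int\|F(\omega)^*NF(z)\|\,d\omega .$$

**Lemma 2.** If $t\ge C\tau L^4$, then $N=t(\mathbb EX^\top X)^{-1}$ satisfies $\|N\|\le2$ and $[N]\le CL$.

With this $N$, define the centered matrix chaos
$$W(z)=\frac1tN\big(X^\top X-F(z)E^\top X\big)-I,\qquad|z|\ge r.$$
Since $(zI-A_t)X^\top X=(zI-A)(X^\top X-F(z)E^\top X)$,
$$z\text{ is an eigenvalue of }A_t\iff-1\text{ is an eigenvalue of }W(z).\tag{4}$$
We thus need to control the spectral radius of $W(z)$, and its norm need not be small.

**Lemma 3.** If $t\ge C\tau L^4$, $|z|=r$ and $1\le k\le t/(\tau L^3)$, then
$$\mathbb E\|W(z)^k\|_F^2\le\tau^2\,(Ck\tau L^3/t)^k.$$

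### 4.1 Proof of Lemma 3

**Step 1** (Fourier representation). Let $n=t+1$, and set
$$D(\omega)=\sum_{j=1}^n\omega^j,\qquad\hat\eta(\omega)=\sum_{j=1}^n\eta_j\omega^{-j},\qquad\tilde F(\omega)=N(F(\omega)-F(z)).$$
Recall that $\|D\|_{L^2}^2=n$ and $\|D\|_{L^1}\le CL$. For $0\le s\le t$ we have $x_s=\int\omega^{s+1}F\hat\eta$ and $\eta_{s+1}=\int\omega^{s+1}\hat\eta$. Hence $tW(z)$ is the centered version of
$$\iint D(\omega\omega')\,\tilde F(\omega)\hat\eta(\omega)\hat\eta(\omega')^\top F(\omega')^\top\,d\omega\,d\omega'.\tag{5}$$

**Step 2** (Wick expansion). The quantity $t^{2k}\|W^k\|_F^2$ involves $k$ centered copies of (5), numbered $1,\dots,k$, and $k$ conjugate copies, numbered $k+1,\dots,2k$. Copy $i$ has two Gaussian *legs*, with frequencies $\omega_i$ and $\omega_i'$. The coordinates of the legs are contracted through $2k$ matrices, which we call *links*:

- for $i\notin\{k,2k\}$, the link $i\to i+1$ is $F(\omega_i')^\top\tilde F(\omega_{i+1})$ or its conjugate;
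- the two remaining links are $\tilde F(\omega_{k+1})^*\tilde F(\omega_1)$ and $F(\omega_k')^\top\overline{F(\omega_{2k}')}$.

By Lemmas 1 and 2, every link has nuclear norm at most $C\tau$. Since $F(\omega)^\top=F(\bar\omega)^*$, we also have
$$\sup_{\omega}\int\|F(\omega')^\top\tilde F(\omega)\|\,d\omega'\le2[N]\le CL.\tag{6}$$

Wick's formula writes the expectation as a sum over pairings of the $4k$ legs. Centering removes the pairings that join the two legs of a single copy. A pair with frequencies $u,v$ contributes a covariance $D(u^{\pm1}v^{\pm1})I_d$.

A pairing connects the copies into cycles, which we call *blocks*. Summing over coordinates gives a product of traces of products of links or their transposes. Each link appears exactly once.

**Step 3** (Bound for one pairing). Suppose there are $b$ blocks. Form the multigraph whose vertices are the blocks and whose edges are the links. In each block, take the copy with the largest number $i$, and *select* the link $i\to i+1$ unless $i\in\{k,2k\}$. A selected link leads to a block with a larger maximal number. So the selected links form a forest, with between $b-2$ and $b$ edges.

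The links in a trace form a closed walk with no repeated edge. Each trace therefore contains an unselected link. We may thus bound the product of traces using operator norms for selected links and nuclear norms, at most $C\tau$, for the others.

Now integrate the blocks in increasing order of their maximal number. A block of $\ell$ copies carries a ring of $2\ell$ factors $|D|$. With one frequency fixed, Young's inequality bounds the integral over the others by
$$\|D\|_{L^2}^2\|D\|_{L^1}^{2\ell-2}\le n(CL)^{2\ell-2}.$$
If the block has a selected link $i\to i+1$, we integrate $\omega_i'$ last, using (6). The pairing therefore contributes at most
$$n^b(CL)^{4k-2b}(CL)^b(C\tau)^{2k-b+2}\le\tau^2(C\tau L^2)^{2k}\nu^b,\qquad\nu=\lceil n/(\tau L)\rceil.$$

**Step 4** (Sum over pairings). By Wick's formula again, the sum of $\nu^b$ over the same pairings equals $\mathbb E(\chi^2_\nu-\nu)^{2k}$. This is at most $(C\sqrt{k\nu}+Ck)^{2k}\le(Ck\nu)^k$. Dividing by $t^{2k}$ proves the lemma. ∎

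## 5 Proof of Theorem 1

The function $z\mapsto\|W(z)^k\|_F^2$ is subharmonic on $\{|z|>r\}\cup\{\infty\}$ and continuous up to the boundary. The Poisson formula gives
$$\sup_{|z|\ge1}\|W(z)^k\|_F^2\le\frac{1+r}{1-r}\int\|W(r\omega)^k\|_F^2\,d\omega .$$
If $\rho(A_t)\ge1$, the left side is at least one, by (4). Markov's inequality and Lemma 3 yield
$$\mathbb P(\rho(A_t)\ge1)\le32\tau^3(Ck\tau L^3/t)^k.$$
Take $k=\lceil\log(32\tau^3t^2/\delta)\rceil\le C\log(t/\delta)$. Under (3), the right side is at most $\delta/t^2$.

For $C$ large, (3) forces $t\ge e^4$, and it then also holds at all later times. Summing over these times completes the proof. ∎

## 6 Proof of Theorem 2

We show that stability forces $\det(I-A_t)$ to be exponentially smaller than its random fluctuations.

Set $n=t+1$ and $p=d-1$, and let $\epsilon>0$ be a small universal constant. By the choice of $c$ and $C$, we may assume that $d$ is large and that
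$$d/n\le\epsilon^2,\qquad(1-\rho)n/d\le\epsilon,\qquad n\le e^{\epsilon d}.$$
Write $a\lesssim b$ if $a\le e^{C\epsilon d}b$, with $C$ independent of $\epsilon$. We will discard a bounded number of events, each of probability at most $Ce^{-\epsilon d/2}$.

Multiply coordinate $j\le p$ of the state by $\Lambda^{1-j}$ and let $\Lambda\to\infty$. Its trajectory converges to $S^{j-1}(I-\rho S)^{-j}g$, where $g\in\mathbb R^n$ is the noise of the first coordinate. Let $h\in\mathbb R^n$ be the noise of the last coordinate, and set $y=(I-\rho S)^{-p}g$. After a fixed change of basis, the limiting state is $(y_s,\dots,y_{s-p+1},h_s)$.

The regressors $Sy,\dots,S^py,Sh$ are almost surely linearly independent. So $\rho(A_t)\to\rho(\hat A)$ almost surely, where $\hat A$ is the OLS estimator for the limiting state. By Fatou's lemma, it suffices to bound $\mathbb P(\rho(\hat A)\le1)$.

Only the first and last rows of the regression have nonzero residuals:
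$$r_1=a(S)y-\alpha Sh,\qquad r_2=h-\alpha'Sh-b(S)y.$$
Here $a,b$ are polynomials of degree at most $p$, with $a(0)=1$ and $b(0)=0$. We have
$$\Delta(\zeta):=\det(I-\zeta\hat A)=(1-\alpha'\zeta)a(\zeta)-\alpha\zeta b(\zeta).$$
Let $Q$ be the orthogonal projector onto $\{Sy,\dots,S^py\}^\perp$. Then
$$\alpha=\frac{\langle Qg,Sh\rangle}{\|QSh\|^2},\qquad\alpha'=\frac{\langle h,QSh\rangle}{\|QSh\|^2}.$$

We may assume that $\|g\|,\|h\|\le2\sqrt n$ and, since $Q$ is independent of $h$, that $\|QSh\|\ge1$. Optimality gives $\|r_1\|\le\|g\|$ and $\|r_2\|\le\|h\|$. Hence
$$\|\Delta(S)y\|=\|(I-\alpha'S)r_1+\alpha Sr_2\|\lesssim1.\tag{7}$$

### 6.1 Upper bound of $\Delta(1)$ under stability

Suppose $\rho(\hat A)\le1$. The numbers $1-\hat\lambda_i$, where $\hat\lambda_i$ are the eigenvalues of $\hat A$, have nonnegative real parts and are closed under conjugation. Their elementary symmetric functions $c_k$ are therefore nonnegative. Moreover,
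$$\Delta(\zeta)=\sum_{k=0}^dc_k\zeta^k(1-\zeta)^{d-k},\qquad c_d=\Delta(1).$$
Thus $\Delta(S)y=\sum_kc_kf_k(S)g$, where
$$f_k(\zeta)=\zeta^k(1-\zeta)^{1-k}\Big(\frac{1-\zeta}{1-\rho\zeta}\Big)^p.$$

Let $\zeta_0=1-1.2d/n$, $v=(\zeta_0^s)_{1\le s\le n}$ and $\hat g(\zeta)=\sum_sg_s\zeta^s$. We may assume that $|\hat g(\zeta_0)|\ge e^{-\epsilon d}$. Then
$$f_k(\zeta_0)|\hat g(\zeta_0)|\gtrsim(n/(1.2d))^k.$$

The number $\langle v,f_k(S)g\rangle$ is the degree-$n$ Taylor polynomial of $f_k\hat g$, evaluated at $\zeta_0$. On the unit disc, $|1-\zeta|/|1-\rho\zeta|\le1/\rho$. Hence $|f_k\hat g|\lesssim(n/d)^k$ on the circle $|\zeta|=1-d/n$, and Cauchy's estimate gives
$$|\langle v,f_k(S)g\rangle-f_k(\zeta_0)\hat g(\zeta_0)|\lesssim(n/d)^ke^{-0.2d}.$$

Since $1.2e^{-0.2}<1$, the relative error is at most $1/2$ for every $k\le d$ when $\epsilon$ is small. All terms of $\sum_kc_k\langle v,f_k(S)g\rangle$ then have the same sign. Keeping the last one and using (7), we obtain
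$$0\le\Delta(1)\lesssim(1.2\,d/n)^d.\tag{8}$$

### 6.2 Lower bound of $|\Delta(1)|$

**Step 1** (A quadratic form in $h$). Let $u\in\mathrm{span}\{Sy,\dots,S^py\}$ be the vector such that $\langle u,q(S)y\rangle=q(1)$ whenever $\deg q\le p$ and $q(0)=0$. It is orthogonal to $r_1$ and $r_2$. With $\theta=1-\langle u,y\rangle$, this gives
$$a(1)=\theta+\alpha\langle u,Sh\rangle,\qquad b(1)=\langle u,h\rangle-\alpha'\langle u,Sh\rangle.$$
Therefore
$$\|QSh\|^2\Delta(1)=\theta\langle QSh,(S-I)h\rangle+\langle Qg,Sh\rangle\langle u,(S-I)h\rangle=h^\top(\theta M_1+M_2)h,$$
where $\theta$ and the symmetric matrices $M_1,M_2$ depend only on $g$.

We have $\|M_1\|\le2$ and $\operatorname{tr}M_1\ge n-1-2p$, so $s_3(M_1)\ge1/2$. Also, $M_2$ has rank at most two, and $\|(I-S)^{-1}\|\le n$. It follows that
$$\|\theta M_1+M_2\|\ge\max\Big\{\frac{|\theta|}2,\|M_2\|-2|\theta|\Big\}\ge\frac{\|M_2\|}5\ge\frac{\|S^\top Qg\|\,\|u\|}{10n}.$$
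Any nonzero symmetric $M_0$ satisfies $\mathbb P(|h^\top M_0h|\le x\|M_0\|)\le C\sqrt x$, by conditioning on all eigen-coordinates of $h$ but the leading one. We may thus assume that $|\Delta(1)|\gtrsim\|S^\top Qg\|\,\|u\|$.

**Step 2** (The norm of $u$). A rescaled Chebyshev polynomial $\pi$ of degree $p-1$, with leading coefficient $1/(p-1)!$, satisfies
$$\max_{[0,n]}|\pi|\le\frac{2(n/4)^{p-1}}{(p-1)!}\lesssim\Big(\frac{en}{4d}\Big)^d.$$
The function $q(\zeta)=(1-\zeta)^p\sum_{j\ge1}\pi(j)\zeta^j$ is a polynomial of degree at most $p$, with $q(0)=0$ and $q(1)=1$. Moreover,
$$\|q(S)y\|\le\Big\|\sum_{j=1}^{n-1}\pi(j)S^j\Big\|\,\rho^{-p}\|g\|\lesssim\Big(\frac{en}{4d}\Big)^d.$$
Hence $\|u\|\gtrsim(4d/(en))^d$.

**Step 3** (The residual). The quantity $\|S^\top Qg\|^2$ is the residual sum of squares when $y_{s+1}$ is regressed on $\varphi_s=(y_s,\dots,y_{s-p+1})^\top$ for $1\le s\le t$. Let $V_s=\sum_{j\le s}\varphi_j\varphi_j^\top$. By the recursive least-squares identity, observation $s>p$ increases this sum by $e_s^2\det V_{s-1}/\det V_s$, where $e_s$ is the one-step prediction error. Given $g_1,\dots,g_s$, this error is Gaussian with variance one.

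We have $\det V_p=g_1^{2p}$, $\det V_t\le\|y\|^{2p}$ and $\|y\|\le(2en/p)^p\|g\|$. Assuming $|g_1|\ge e^{-\epsilon d}$, we get
$$\frac1{t-p}\log\frac{\det V_t}{\det V_p}\le C\frac{p^2}n\log\frac{2en}p\le C\epsilon d.$$
The first $s>p$ with $\det V_s/\det V_{s-1}\le e^{C\epsilon d}$ is therefore at most $t$. It is a stopping time, so we may assume that $|e_s|\ge e^{-\epsilon d}$ at that time. Thus $\|S^\top Qg\|\gtrsim1$.

### 6.3 Concluding steps

Outside the discarded events, $|\Delta(1)|\gtrsim(4d/(en))^d$. Since $4/e>1.2$, this contradicts (8) when $\epsilon$ is small. Hence $\rho(\hat A)>1$ outside these events. ∎

## 7 Proof of Theorem 3

Let $A=\rho I_d$, $\mu=1-\rho$ and $\sigma=\sqrt{\log d/d}$. For $|w|\le1$, define
$$H_n=\sum_{s=1}^nx_s(x_s-wx_{s-1})^\top,\qquad R_n=H_n^{-1},\qquad\beta_n=1-x_n^\top R_nx_n.$$
With $t=n-1$, we have $H_n-x_nx_n^\top=(I-wA_{n-1})X^\top X$. So stability is decided by the zeros of the scalar function
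$$\beta_n(w)=\det(I-wA_{n-1})\,\frac{\det X^\top X}{\det H_n}.\tag{9}$$

Set $\Omega_n=H_n+H_n^*-x_nx_n^\top$. Expanding, we find that for $|w|=1$,
$$\Omega_n=\sum_{s=1}^n(x_s-\bar wx_{s-1})(x_s-\bar wx_{s-1})^*.\tag{10}$$
Also, for $|w|\le1$ and for both $b=R_nx_n$ and $b=R_n^*x_n$,
$$1-|\beta_n|^2=b^*\Omega_nb.\tag{11}$$

The following lemma is proved in Appendix B.

**Lemma 4.** Let $\rho\ge1/2$, $n\ge Cd$ and $\gamma=d/n$.

(i) With probability at least $1-Ce^{-cn}$, we have $\Omega_n(w)\succeq cnI$ for all $|w|\le1$, $\Omega_n(1)\preceq CnI$, and $\|\sum_{s\le n}x_sx_s^\top\|\le Cn^3$.

(ii) If $\mu\le C_1\gamma$, then $\|A_{n-1}-I\|\le C_2\gamma$ with probability at least $1-Ce^{-cd}$.

(iii) If in addition $|w|\le1$ and $|w-1|\le C_2\gamma$, then $\operatorname{Re}\operatorname{tr}R_n\ge c\gamma$ with probability at least $1-Ce^{-cd}$.

The constants in (ii) and (iii) depend only on $C_1$.

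On the event in (i), $H_n$ is invertible and, using (11),
$$|\beta_n|\le1,\qquad\|R_n\|\le C/n,\qquad\|R_nx_n\|+\|R_n^\top x_n\|\le C/\sqrt n.\tag{12}$$

In the rest of this section, $d$ is large and constants may depend on $K$. The abbreviation w.h.p. means with probability at least $1-d^{-10(K+2)}$. The next lemma says that $\beta_n$ behaves like a scalar autoregression around a fixed point.

**Lemma 5.** Let $d(\log d)^{1/4}\le n\le C_1d/\mu$, $|w|\le1$ and $|w-1|\le C_2\gamma$. Set $n_0=n-\lceil C\gamma^{-1}\log d\rceil$. There are $\mathcal F_{n_0}$-measurable scalars $\beta_*,\kappa,\lambda$ and $\mathcal F_s$-measurable vectors $v_s$, all real if $w=1$, such that the following hold w.h.p.

(a) We have $|\beta_n-\beta_*|\le C\sigma$ and, uniformly in $n,w,\rho$,
$$\frac{\beta_n-\beta_*}{1-\kappa\beta_n}=\mathcal M_n+o(\sigma),\qquad\mathcal M_n=\sum_{s=n_0}^{n-1}\lambda^{n-1-s}v_s^\top\eta_{s+1}.$$

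(b) We have $|\kappa|\le1$, $1-C\gamma\le|\lambda|\le1-c\gamma$, and
$$c\|R_s^\top x_s\|-C(|\beta_s|+\gamma)/\sqrt n\le\|v_s\|\le C/\sqrt n.$$

(c) We have $|\beta_*|\ge c\mu/\gamma$. If $w=1$, then also $|\beta_*|\le C\mu/\gamma$.

### 7.1 Proof of Lemma 5

Note that $\gamma\to0$ and $n_0\ge n/2$. We use (12) at all times in $[n_0,n]$, and Lemma 4(iii) at time $n_0$. In martingale estimates, the $\mathcal F_s$-measurable coefficients are set to zero from the first time these bounds fail.

**Step 1** (A scalar recursion). Write $m_s=\operatorname{tr}R_s$, $\eta=\eta_{s+1}$, and
$$\xi_1=x_s^\top R_s\eta,\qquad\xi_2=\eta^\top R_sx_s,\qquad\xi_3=\eta^\top R_s\eta-m_s.$$
The Sherman–Morrison formula gives the exact recursion
$$\beta_{s+1}=\frac{1-w\rho(1-\beta_s)-w\xi_1}{J_s},\tag{13}$$
where
$$J_s=1+m_s+\rho(\rho-w)(1-\beta_s)+(\rho-w)\xi_1+\rho\xi_2+\xi_3.$$
By (12), $|m_s|\le C\gamma$. W.h.p., throughout the window, $\|\eta\|\le2\sqrt d$ and $|\xi_j|\le C\sqrt{\log d/n}$ for $j=1,2,3$.

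The same formula and (12) give
$$m_{s+1}-m_s=-\frac{(x_{s+1}-wx_s)^\top R_s^2x_{s+1}}{J_s}=-\eta^\top R_s^2x_s+O(\gamma/n).$$
The first term on the right is conditionally centered Gaussian, with variance at most $C/n^3$. Summing, we get $|m_s-m|\le C\log d/n$ w.h.p., where $m=m_{n_0}$.

Define the Möbius map
$$f(\beta)=\frac{1-w\rho(1-\beta)}{1+m+\rho(\rho-w)(1-\beta)}.$$
Expanding (13), we obtain
$$\beta_{s+1}=f(\beta_s)-(1+O(\gamma))\xi_1-(\beta_s+O(\gamma))\xi_2+O(1)\xi_3+O(\log d/n),\tag{14}$$
where the coefficients of the $\xi_j$ are $\mathcal F_s$-measurable.

**Step 2** (The map $f$ contracts). For $|\beta|\le2$,
$$f(\beta)=\beta+\mu(1-\beta^2)+(1-w)(1-\beta)^2-m\beta+O(\gamma^2).$$
When $|\beta|=1$, the number $\bar\beta(1-\beta^2)$ is purely imaginary, and $\bar\beta(1-\beta)^2$ is real and nonpositive. Since $\operatorname{Re}(1-w)\ge0$ and $\operatorname{Re}m\ge c\gamma$, we get
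$$\operatorname{Re}[\bar\beta(f(\beta)-\beta)]\le-c\gamma.$$
The left side is $C\gamma$-Lipschitz, so such a bound also holds on a circle $|\beta|=1+c'$. By the maximum principle, $f$ maps the disc of radius $a$ into the disc of radius $(1-c\gamma)a$, for both $a=1$ and $a=1+c'$.

Thus $f$ has a fixed point $\beta_*$ in the unit disc. By the Schwarz–Pick lemma, every fixed point in the larger disc has multiplier at most $1-c\gamma$ in modulus. Let $\lambda=f'(\beta_*)=1+O(\gamma)$. The second fixed point, which we write as $1/\kappa$, has multiplier $1/\lambda$. Hence $|\kappa|\le1/(1+c')$.

The function $\Psi(\beta)=(\beta-\beta_*)/(1-\kappa\beta)$ satisfies $\Psi\circ f=\lambda\Psi$. On the closed unit disc, $c\le|\Psi'|\le C$ and $|\Psi''|\le C$. Part (c) follows from the fixed point equation
$$1-w\rho=\beta_*\big(1-w\rho+m+\rho(\rho-w)(1-\beta_*)\big).$$

**Step 3** (Linearization). Apply $\Psi$ to (14) and expand around $f(\beta_s)$:
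$$\Psi(\beta_{s+1})=\lambda\Psi(\beta_s)+v_s^\top\eta_{s+1}+O(1)\xi_3+O(\log d/n),$$
where $v_s=-\Psi'(f(\beta_s))(R_s^\top x_s+\beta_sR_sx_s)+O(\gamma/\sqrt n)$. This gives (b).

Now iterate from $n_0$ to $n$. The initial value contributes $O(1/d)$, by the choice of $n_0$. The remainders contribute $O(\log d/d)$.

The $\xi_3$ terms are sub-exponential martingale differences, with variance parameter $Cd/n^2$ and scale $C/n$. By Bernstein's inequality they contribute $O(\sqrt{\log d/n})=o(\sigma)$ w.h.p.

Finally, $\mathcal M_n$ has conditionally Gaussian increments with total variance at most $C/(n\gamma)=C/d$. So $|\mathcal M_n|\le C\sigma$ w.h.p., which proves (a). ∎

### 7.2 Upper bound of $T(\rho I_d)$

First let $n\ge C_1d/\mu$. By (12), $|1-\beta_n(w)|\le C\|x_n\|^2/n$ for all $|w|\le1$. The variable $\mu\|x_n\|^2$ is stochastically dominated by $\chi_d^2$. For a large universal $C_1$, (9) therefore gives $\mathbb P(\rho(A_{n-1})\ge1)\le Ce^{-cn\mu}$. These probabilities sum to at most $Ce^{-cd}/\mu$.

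Now let $C\sqrt{d\log d}/\mu\le n\le C_1d/\mu$. By Lemma 4(ii), an unstable eigenvalue corresponds to a zero of $\beta_n$ with $|w|\le1$ and $|w-1|\le C_2\gamma$. For each such $w$, Lemma 5 gives, w.h.p.,
$$|\beta_n(w)|\ge c\mu n/d-C\sigma\ge\sigma.$$
By Lemma 4(i) and (12), $\beta_n$ is $Cn^2$-Lipschitz in $w$. A union bound over an $n^{-4}$-net, and over $n\le d^{K+2}$, excludes all zeros with probability $1-o(1/d)$.

### 7.3 Lower bound of $T(\rho I_d)$

Take $w=1$ and $n_1=\lfloor a\sqrt{d\log d}/\mu\rfloor$, where $a>0$ is a small constant. We work on the event that Lemmas 4(i) and 5 hold for all $n\in[n_1,2n_1]$. There, $|\beta_*|\le Ca\sigma$ and $|\beta_n|\le C\sigma$.

By (11), $\|R_s^\top x_s\|^2\ge(1-\beta_s^2)/\|\Omega_s(1)\|\ge c/n_1$. So in every window $[n_0,n]\subset[n_1,2n_1]$, we have $c\le\sqrt n\|v_s\|\le C$.

Whenever $\lambda$ or $v_s$ violates its bounds, replace it by a fixed admissible value. This changes nothing on our event, and the total conditional variance of $\mathcal M_n$ now always lies in $[c/d,C/d]$. Hence, for every $u>0$,
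$$e^{cu^2/d}\le\mathbb E[e^{-u\mathcal M_n}\mid\mathcal F_{n_0}]\le e^{Cu^2/d}.$$
Apply the Paley–Zygmund inequality to $e^{-u\mathcal M_n}$, with $4Cu^2/d=\frac12\log d$. For a constant $c_3>0$ independent of $a$, it gives
$$\mathbb P(\mathcal M_n\le-c_3\sigma\mid\mathcal F_{n_0})\ge\tfrac14d^{-1/2}.$$

The interval $[n_1,2n_1]$ contains $cd/\log d$ disjoint windows. With probability at least $1-e^{-c\sqrt d/\log d}$, one of them has $\mathcal M_n\le-c_3\sigma$. For that window, and for $a$ small,
$$\beta_n\le Ca\sigma-c_3\sigma/2<0.$$
The symmetric part of $H_n(1)$ is positive definite, so $\det H_n(1)>0$. By (9), $\det(I-A_{n-1})<0$, and $A_{n-1}$ has a real eigenvalue larger than one. Thus $T(\rho I_d)\ge n_1-1$ with probability $1-o(1/d)$. ∎

## A Properties of the normalized system

**Proof of Lemma 1.** Since $\sum_kA^kBB^\top(A^k)^\top=I$, on the unit circle we have
$$\Phi(\omega):=F(\omega)F(\omega)^*=\sum_{s\ge0}\omega^{-s}A^s+\sum_{s\ge1}\omega^s(A^s)^\top.$$
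So $\int\Phi=I$ and $\operatorname{tr}\Phi(\omega)=\sum_i(1-|\lambda_i|^2)/|\omega-\lambda_i|^2\le\tau$. By Parseval's identity,
$$\sum_{s\ge0}A^s(A^s)^\top\preceq\int\Phi^2\preceq\tau I.$$

The terms of this sum decrease, so $\|A^s\|^2\le\tau/(s+1)$. In particular $\|A^{\lfloor4\tau\rfloor}\|\le1/2$. Together with $\|A\|\le1$, this gives the stated decay, and also $\|(\omega I-A)^{-1}\|\le\sum_s\|A^s\|\le8\tau$. A Neumann series then shows that, for $r\le|z|\le1$, the matrix $zI-A$ is invertible and $\|F(z)\|_F\le2\sqrt\tau$.

Let $U=[A\ \ B]$, so that $UU^\top=I$, and set $\Theta(z)=(I-U^\top U)\binom{F(z)}{I}$. Since $AF(z)+B=zF(z)$, for any $z,z'$ outside the spectrum of $A$,
$$\Theta(z')^*\Theta(z)=I+(1-\overline{z'}z)F(z')^*F(z).\tag{15}$$
Taking $z'=z$ shows that $\|\Theta\|=1$ on the unit circle, and that $\|\Theta\|^2\le3/2$ on the circle of radius $r$. Taking $z'=\omega$ then gives the bound $3/|\omega-z|$. The bound $2\tau$ follows from the Frobenius estimates. ∎

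**Proof of Lemma 2.** Inserting $I=\int FF^*$ shows that $[N_1N_2]\le[N_1][N_2]$. Lemma 1 gives $[I]\le CL$ and $[N_1]\le2\tau\|N_1\|$.

With $D_s(\omega)=\sum_{j=1}^s\omega^j$, we have
$$\mathbb Ex_sx_s^\top=I-A^s(A^s)^\top=\iint D_s(\omega\overline{\omega'})F(\omega)F(\omega')^*\,d\omega\,d\omega'.$$
Hence, for $s\le t$,
$$[A^s(A^s)^\top]\le[I]+[I]^2\|D_s\|_{L^1}\le CL^3.$$
For $s>8\tau L$, we use instead the bound $8\tau\,2^{-s/(2\tau)}$. The matrix $Y=\sum_{s=1}^tA^s(A^s)^\top$ therefore satisfies $[Y]\le C\tau L^4\le t/2$ and $\|Y\|\le\tau\le t/2$. Both claims follow from $N=\sum_{j\ge0}(Y/t)^j$. ∎

## B Proof of Lemma 4

Let $\Xi$ have rows $\eta_1^\top,\dots,\eta_n^\top$, and let $V=(I-\rho S)^{-1}$. The rows of $V\Xi$ are the states. For a fixed complex $n\times n$ matrix $G$ and $u\ge d$, the Hanson–Wright inequality [15] and a net argument give
$$\|\Xi^\top G\Xi-(\operatorname{tr}G)I\|\le C(\|G\|_F\sqrt u+\|G\|u)\tag{16}$$
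with probability at least $1-e^{-u}$.

**(i)** For $|w|=1$, (10) reads $\Omega_n=\Xi^\top G_w^*G_w\Xi$, where $G_w=(I-wS)V$. The matrix $I-wS$ has $\lfloor n/2\rfloor$ orthogonal columns of norm $\sqrt2$, and $s_n(V)\ge1/2$. So $G_w^*G_w\succeq\Pi/2$ for an orthogonal projector $\Pi$ of rank $\lfloor n/2\rfloor$. Applying (16) to $\Pi$ with $u=cn$ gives the lower bound for fixed $w$.

We have $\|G_w-G_{w'}\|\le n|w-w'|$, and $\|\Xi\|\le2\sqrt n$ with probability at least $1-e^{-cn}$. A net of $Cn$ points thus extends the bound to the whole circle. It extends to the disc because $\Omega_n$ is real-affine in $w$. The two upper bounds follow from $\|G_1\|\le2$ and $\|V\|\le n$.

**(ii)** Here $S$ and $V$ have size $t=n-1$. The singular values of $I-S$ are $2\sin\frac{(2j-1)\pi}{4t+2}$ for $1\le j\le t$, and
$$\sqrt\rho\,\|(I-S)v\|\le\|(I-\rho S)v\|\le\|(I-S)v\|+\mu\|v\|.$$
Hence $c/(\mu+j/n)\le s_j(V)\le Cn/j$. Restricting to the top $4d$ singular directions of $V$ leaves a $4d\times d$ standard Gaussian matrix. This gives $X^\top X\succeq\lambda_0I$, with $\lambda_0=cn^2/d$, with probability at least $1-e^{-cd}$.

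By the Cauchy–Binet formula,
$$\mathbb E\det(I+X^\top X/\lambda_0)\le\prod_j\big(1+d\,s_j(V)^2/\lambda_0\big)\le\prod_j(1+Cd^2/j^2)\le e^{Cd}.$$
The self-normalized bound of [16], in the form of [1, Corollary 1], states that with probability at least $1-e^{-d}$,
$$\|(X^\top X+\lambda_0I)^{-1/2}X^\top E\|^2\le C\big(d+\log\det(I+X^\top X/\lambda_0)\big).$$
By Markov's inequality, the right side is at most $Cd$ with probability at least $1-e^{-d}$. So $\|A_t-\rho I\|\le C\sqrt{d/\lambda_0}\le C\gamma$, and (ii) follows since $\mu\le C_1\gamma$.

**(iii)** We have $H_n=\Xi^\top G\Xi$, with $G=V^\top+(\rho-w)V^\top SV$. Split $\{1,\dots,n\}$ into $\lfloor d/4\rfloor$ intervals of length at most $C/\gamma$, and let $\tilde V$ be the corresponding block diagonal part of $V$. Each block row of $V-\tilde V$ has rank at most one. So replacing $V$ by $\tilde V$ in $G$ gives a matrix $\tilde G$ with $\operatorname{rank}(G-\tilde G)\le d/2$.

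From $\|\tilde V\|\le C/\gamma$, $\|\tilde V\|_F^2\le Cn/\gamma$ and $|\rho-w|\le C\gamma$, we get
$$|\operatorname{tr}\tilde G|\le Cn,\qquad\|\tilde G\|_F\le Cn/\sqrt d,\qquad\|\tilde G\|\le Cn/d.$$
By (16) with $u=d$, we have $\|\Xi^\top\tilde G\Xi\|\le Cn$. Hence at least $d/2$ singular values of $H_n$ are at most $Cn$. Together with (i), this yields
$$2\operatorname{Re}\operatorname{tr}R_n=\operatorname{tr}\big(R_n^*(H_n+H_n^*)R_n\big)\ge cn\|R_n\|_F^2\ge c\gamma.\qquad∎$$
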